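# Multi-Way Communication with Energy Exchange: The Price of Local Energy Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the energy exchange model of Popovski and Simeone, each "on" symbol moves one of $U$ energy units from its sender to its recipient. With two nodes, each party knows the other's battery, and the known inner and outer bounds are numerically close for large $U$. This paper determines how far the outer bound can be improved in a network, where a node sees only its own links. We consider $K$ nodes, joined pairwise by noiseless links, that exchange independent messages with vanishing error probability. For each $K$ and all large $U$, the sum-capacity falls short of its unconstrained value by $K^{9/2}/(U^2\sqrt{\log K})$, up to absolute constant factors. The $K$-node form of the known outer bound gives a loss of order only $K^4/U^2$, and this order is achievable if all batteries are revealed to all nodes. The new converse holds for every graph, every $U$ and every interactive code.

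## I. Introduction

A node that powers its transmissions with the energy of the signals it receives has to keep its battery from running out. Popovski and Simeone [1] studied the resulting rate loss for two nodes that share $U$ energy units. Their scheme uses one codebook per battery level, so that a well-charged node sends more "on" symbols. The recipient knows which codebook is in use, because the two battery levels add up to $U$.

This fails as soon as there is a third node. A sender's battery then depends on signals that its recipient does not see. If the sender reacts to its battery, its output on each link carries information that the recipient did not ask for and cannot predict. The nodes could report their battery levels, or relay them in coded form, but such reports use the same links as the messages. We ask how much rate must be given up as a result.

### A. Contributions and Related Work

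We prove a lower bound on the sum-rate loss for every network of noiseless, lossless two-way links with one message per directed link (Proposition 3). For the complete graph on $K$ nodes and large $U$, we match it within an absolute constant (Proposition 1). In the same regime we find the order of the loss predicted by the outer bound of [1], and of the loss when all batteries are public. The true loss exceeds both by a factor of order $\sqrt{K/\log K}$ (Theorem 4).

The closest work is the journal version [2] of [1]. It distinguishes global from local energy information for two nodes with random losses and replenishments. It gives achievable rates in both settings, while its outer bound is derived under global information. A battery hidden from the receiver is also the main difficulty in the single-link harvesting channel [3], [4]. For a single transmitter, losses that decay as the inverse square of a delay or battery size, up to logarithmic factors, appear in [5], [6]. The new point here is the dependence on the number of nodes, and a converse that detects the lack of global information.

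Our code builds on the classical balancing of words by inversion [7], [8]. Our converse uses the rectangle property of protocols together with the Hellinger distance, as in information complexity [9].

*Notation:* Logarithms are binary, and $\|\cdot\|_p$ is the $L^p$ norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. System Model

There are $K$ nodes on a simple graph, and Node $i$ has degree $d_i\ge1$. Each edge consists of two noiseless directed links. At channel use $t$, Node $i$ sends each neighbor $j$ a symbol $X_{ij,t}\in\{+1,-1\}$. The symbol $+1$ ("on") transfers one energy unit, and $-1$ ("off") transfers none. Node $i$ holds $U_{i,t}$ units and may send at most $U_{i,t}$ "on" symbols. Hence

$$2(U_{i,t+1}-U_{i,t})=\sum_j (X_{ji,t}-X_{ij,t}),\qquad \sum_i U_{i,t}=U. \tag{1}$$

The initial allocation is known to all nodes.

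For each directed link there is an independent uniform message $M_{ij}$ of rate $R_{ij}$, from Node $i$ to Node $j$. Write $M_i=(M_{ij})_j$. The symbols sent by Node $i$ are arbitrary functions of $M_i$ and of the symbols it received earlier, so relaying and network coding are allowed. Node $j$ decodes from $M_j$ and its received symbols.

Rates are achievable if the average error probability vanishes as the block length $n$ grows. This is the criterion met by the random coding proofs in [1], [2]. For $K=2$ the channel is that of [1].

Without energy constraints the sum-capacity is $\sum_i d_i$. We compare three losses relative to this value.

- $L(U)$ is the loss in sum-capacity in the model above.
- $L_{\rm GEI}(U)$ is the loss with *global energy information*, meaning that every node is told all battery levels before each channel use.
- $L_{\rm out}(U)=\sum_i d_i-\lim_n \frac1n\log N_n$, where $N_n$ counts the network transcripts of length $n$ that obey the energy constraint from some initial allocation.

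By Shannon's maximum entropy theorem for finite-state constraints [10], the last limit is the maximum of $\sum_u\pi_uH(\phi_{\cdot|u})$. Here $\phi_{\cdot|u}$ is a joint law of all inputs in energy state $u$, and $\pi$ is a stationary law of the state. This is the sum-rate bound of [1, Proposition 2], written for $K$ nodes. We have $L_{\rm out}\le L_{\rm GEI}\le L$, the first inequality being shown in Appendix C.

## III. Achievable Rates

In this section the graph is complete.

### A. A Naïve Strategy

The nodes can divide the energy evenly among the edges and run a two-node code on each. An edge with $u$ units loses order $u^{-2}$, by the case $K=2$ of Theorem 4 below. The total loss is then of order $K^6/U^2$.

### B. An Order-Optimal Strategy

It is better for a node to pool the energy of its links. With uniform symbols, its battery moves by about $\sqrt{KT}$ in $T$ channel uses. This equals its share $U/K$ when $T\approx U^2/K^3$.

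Inverting an outgoing word of length $T$ moves about $\sqrt T$ units and leaves the recipient with one bit of uncertainty. Suppose, however, that only words with an unusually large imbalance are ever inverted. The recipient can recognize these words and is uncertain about no others. Among polynomially many links, enough words have an imbalance of order $\sqrt{T\log K}$. Each node then spends only about $\sqrt{K/\log K}$ bits per $T$ channel uses.

**Proposition 1.** *For the complete graph on any fixed number $K\ge2$ of nodes,*

$$\limsup_{U\to\infty}U^2L(U)\le C\,\frac{K^{9/2}}{\sqrt{\log K}}.$$

The proof, in Appendix A, adds two ingredients. Faster corrections handle rare fast fluctuations. Corrections are also directed to a few nodes with large batteries, so that they do not feed back into each other.

### C. Global Energy Information

If all batteries are public, a correction can be spread over all links as a small bias known to the recipients.

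**Proposition 2.** *For the complete graph on any fixed number $K\ge2$ of nodes,*

$$\limsup_{U\to\infty}U^2L_{\rm GEI}(U)\le CK^4.$$

The proof is in Appendix B.

## IV. Outer Bounds

**Proposition 3.** *For every graph and every $U\ge1$,*

$$L_{\rm out}(U)\ge c\,\frac{\big(\sum_i d_i^{1/3}\big)^3}{\big(U+\sum_i\sqrt{d_i}\big)^2} \tag{2}$$

*and*

$$L(U)\ge c\,\frac{\big(\sum_i d_i^{1/2}(\log 2d_i)^{-1/6}\big)^3}{\big(U+\sum_i\sqrt{d_i}\big)^2}. \tag{3}$$

Both bounds start from the fact that a node of degree $d$ must cancel a random inflow of size $\sqrt{dT}$ over a long enough period $T$. Bound (2) charges only for the bias that this puts on the symbols. Bound (3) also uses the requirement that each node decode from its own links. This requirement implies that one bit of lost rate buys at most order $\sqrt{T\log 2d}$ units of correction, however the nodes share information. The proof is in Appendix C.

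## V. Comparison of the Bounds

Setting $d_i=K-1$ and combining the three propositions gives the main result.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for the complete graph on $K\ge2$ nodes and all $U\ge U_0(K)$,*

$$c\,\frac{K^4}{U^2}\le L_{\rm out}(U)\le L_{\rm GEI}(U)\le C\,\frac{K^4}{U^2},$$

$$c\,\frac{K^{9/2}}{U^2\sqrt{\log K}}\le L(U)\le C\,\frac{K^{9/2}}{U^2\sqrt{\log K}}.$$

The outer bound of [1] lets the nodes correlate their inputs. Once the batteries are public, this relaxation changes the loss by at most a constant factor. Making the batteries public, which is automatic for two nodes, changes it by an unbounded factor as $K$ grows.

## VI. Conclusion

In a fully connected network with large $U$, the loss given by the outer bound of [1] can be improved by a factor of order $\sqrt{K/\log K}$, and by no more. We have not determined the leading constants, or whether (3) is tight on general graphs.

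## Appendix A: Proof of Proposition 1

Here $K$ is fixed and $T$ is a power of two that tends to infinity. Until the last paragraph we assume $K\ge K_0$, where $K_0$ is a large absolute constant.

### 1) Code construction

One node is the *root*, $\lceil K^{2/3}\rceil$ nodes are *sinks*, and the others are *ordinary*. Transmission proceeds in frames of $N=T^2$ channel uses. Before each frame, $2U$ further channel uses reset the batteries: all units go to the root, which hands out prescribed shares.

Each directed link has an independent codebook of i.i.d. uniform symbols, spanning many frames. Let $V_{ij}$ be the part of the chosen codeword in one frame. An ordinary node may alter, or *steer*, its links to the sinks. A sink may steer its link to the root. On all other links $X_{ij}=V_{ij}$.

A node that steers $m$ links has parameters $(\kappa,T,q,J)$, where $q\le1/8$ and $J\ge1$ are powers of two. With $\theta=\sqrt{\ln(1/q)/2}\ge1$, we require

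$$mqJ\ge1,\qquad \theta mq\sqrt J\ge6\sqrt\kappa,\qquad \kappa J\ge32\theta^2. \tag{4}$$

- Ordinary nodes have $m=\lceil K^{2/3}\rceil$, $\kappa=2000K$ and $J=1$. They use the smallest $q$ that meets the middle condition. Then $\theta$ has order $\sqrt{\log K}$, $q$ has order $K^{-1/6}/\sqrt{\log K}$, and (4) holds.
- Sinks have $m'=1$, $\kappa'=K^{1.01}$, $T'=T/q^2$ and $q'=1/8$. They use the smallest $J'\ge2304\kappa'$.

The rules below are written with unprimed parameters. Sinks follow them with primed ones.

For each *level* $l=0,\dots,\lfloor(\log T)/20\rfloor$, divide the frame into *blocks* of length $T_l=16^{-l}T$, and put $w_l=2^{-l}\sqrt{\kappa T}$. Divide each such block into $J_l=32^lJ$ *cells* of length $\tau_l=2^{-9l}T/J$. Level $l$ owns the times $t\equiv2^l \pmod{2^{l+1}}$, so different levels own disjoint sets of times. On a steered link, the symbols of $V_{ij}$ at the owned times of a cell form a *word*, of length

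$$\lambda_l=2^{-10l-1}T/J\ge\sqrt T/(2J).$$

Fix a set of *flexible* words that is closed under negation and has probability $q$. Each flexible word must have sum at least $\theta\sqrt{\lambda_l}$, and all partial sums at most $4\theta\sqrt{\lambda_l}$, in absolute value. Such a set exists for large $T$. Indeed, by the central limit theorem and Hoeffding's maximal inequality, the two conditions hold with limiting probability at least

$$\frac{e^{-\theta^2/2}}{\theta\sqrt{2\pi}}-2e^{-8\theta^2}>e^{-2\theta^2}=q.$$

A block is *stocked* if the $m$ links together contain in it at least $mqJ_l/4$ flexible words with positive sum and at least that many with negative sum. A block is *barred* if it is followed at its level by a block that is not stocked. The node knows this in advance from its codewords.

### 2) Encoding

We first define an ideal process that ignores the energy constraint. A steering node $i$ observes

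$$S(t)=\sum_{t'\le t}\sum_j(X_{ji,t'}-V_{ij,t'}).$$

*Splitting.* Each step of $S$ is assigned to the smallest level whose current block is open. A barred block is closed from its start. Any other block is open until the sum of the steps assigned to it reaches $w_l$ in absolute value. If no current block is open, the step is left unassigned and a *failure* occurs. A block is *used* if some step is assigned to it. For large $T$, the running sum assigned to a block never exceeds $2w_l$ in absolute value.

*Inversion.* Let $e_l(t)$ be the sum of the steps assigned to level $l$ so far, plus the sum of $V-X$ over the level-$l$ symbols that the node has sent so far. Suppose that $|e_l|>w_l$ at the start of a level-$l$ block. The node then selects flexible words of that block whose sums have the sign opposite to $e_l$. It takes them in a fixed order of positions, until inverting them would bring this value of $e_l$ into $[-w_l,w_l]$. It sends the selected words negated.

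This is always possible. By (4), one inversion changes $e_l$ by at most $8\theta\sqrt{\lambda_l}\le w_l$, and $\lceil mqJ_l/4\rceil$ inversions change it by at least $2w_l$. By induction, $|e_l|\le3w_l$ at block boundaries. Moreover, $|e_l|>w_l$ only if the preceding block was used, and in that case the current block is stocked.

In the real system, a node that cannot pay for its symbols stays silent for the rest of the frame.

### 3) Decoding

Under random coding the frames are i.i.d. Node $j$ decodes each incoming link separately by joint typicality. By the packing lemma [11], all rates $R_{ij}<I(V_{ij};X_{ij}^{\rm real})/(N+2U)$ are simultaneously achievable.

### 4) Analysis

Call a process *$p$-regular* if its steps are at most $4K$ in absolute value and $\|S(t)-S(t')\|_p\le\sqrt{\kappa|t-t'|}$ whenever $|t-t'|\le T$.

**Lemma 5.** *Let $p\in\{80,1000\}$ and let $S$ be $p$-regular. Each level-$l$ block is used with probability at most $C2^{-pl}$, and a failure occurs with probability at most $CNT^{-4}$.*

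*Proof.* The oscillation of $S$ on a block is at most twice the sum, over $k\ge0$, of its largest absolute increment on the $2^k$ dyadic subintervals. Its $L^p$ norm is therefore at most

$$2\sum_k2^{k/p-k/2}\sqrt{\kappa T_l}\le C2^{-l}w_l.$$

Blocks are nested and never reopen, so the steps assigned to a block are consecutive. Hence a block closes only if it is barred or this oscillation is at least $w_l$. The first event has probability at most $2\exp(-32^l/16)$ by Chernoff's bound. The second has probability at most $C2^{-pl}$ by Markov's inequality. A block of level $l\ge1$ is used only if its parent closes, and a failure requires a block of the last level to close. ∎

*Regularity.* For an ordinary node, $S$ is a sum of at most $2K$ independent signs per channel use. It is 1000-regular by Khintchine's inequality.

We show that the process of a sink $j$ is 80-regular with parameters $(\kappa',T')$. Fix an interval $I$ with $|I|\le T/q^2$. For ordinary $i$, put $F_i=\sum_{t\in I}(X_{ij,t}-V_{ij,t})$.

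At each level, at most two cells are partly covered by $I$. Their contribution to $F_i$ has $L^{80}$ norm at most $C\sqrt{n_l}$, where $n_l$ counts the times in $I$ owned by level $l$. We have $n_l\le2^{1-l}|I|$ when $2^l\le|I|$, and all higher levels together own at most one time in $I$. So these contributions total at most $C\sqrt{|I|}$.

Now let $k\le|I|/\tau_l\le q^{-2}2^{9l}$ be the number of level-$l$ cells inside $I$. The number of flexible words in them on link $ij$ has $L^{160}$ norm at most $qk+C\sqrt k\le C2^{4.5l}\sqrt k$. None of these words is inverted unless one of at most $3q^{-2}16^l$ blocks is used. By Lemma 5, this has probability at most $Cq^{-2}2^{-996l}$. Each inversion contributes at most $8\theta\sqrt{\tau_l}$. By Hölder's inequality these cells contribute at most $C\theta q^{-1/80}2^{-l}\sqrt{|I|}$ in $L^{80}$. Hence

$$\|F_i\|_{80}\le C\theta q^{-1/80}\sqrt{|I|}.$$

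The variable $F_i$ depends only on the codewords on edges at $i$. It is an odd function of them, so it has mean zero. Reveal the codewords edge by edge, and let $\Sigma_i$ be the sum of the squared increments of the Doob martingale of $F_i$.

Burkholder's inequality [12] states that, for $1<p<\infty$, the $L^p$ norms of a mean-zero martingale and of its square function agree up to factors depending only on $p$. Each edge affects at most two of the $F_i$, so

$$\Big\|\sum_iF_i\Big\|_{80}^2\le C\Big\|\sum_i\Sigma_i\Big\|_{40}\le C\sum_i\|F_i\|_{80}^2\le CK\theta^2q^{-1/40}|I|.$$

The rest of the sink's increment is a sum of at most $2K|I|$ independent signs. Since $\theta^2q^{-1/40}=o(K^{0.01})$, regularity follows for $K\ge K_0$.

*Energy.* The inversions in a block have total effect at most $3w_l$. By the definition of flexible words, their running effect is at most $12w_l$. Thus $|e_l(t)|\le17w_l$ at all times. In the absence of failures, the battery has changed by $\frac12\sum_le_l(t)$, which is at most $17\sqrt{\kappa T}$ in absolute value.

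Give each steering node $\lceil17\sqrt{\kappa T}\rceil+K$ units, computed with its own parameters. Give the root at least the sum of these shares. In the absence of failures, every node then always holds at least $K$ units, the root by conservation. So the real and ideal processes agree.

The sinks together need at most $CK^{2/3}\sqrt{\kappa'T}/q\le CK^{1.4}\sqrt T$ units. Hence $CK^{3/2}\sqrt T$ units suffice in all. The largest admissible $T$ is of order $U^2/K^3$.

*Rate.* Consider the ideal process. A received word shows whether the original was flexible. If the word is inverted with probability $x$, its equivocation is at most $qH(x/q)\le2\sqrt{qx}$, where $H$ is the binary entropy.

A block contains $mJ_l$ words. At most $mqJ_l$ of them are inverted, and none unless the preceding block was used. By Cauchy–Schwarz and Lemma 5, their total equivocation is at most $CmqJ_l2^{-40l}$. Summing over blocks and levels gives

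$$\frac1N\sum_jH(V_{ij}|X_{ij})\le C\,\frac{mqJ}{T}.$$

Passing to the real process adds at most $1+N\Pr[\text{failure}]=O(1)$ bits per link and frame. The resets cost a rate $O(U/N)=o(1/T)$. Therefore

$$L(U)\le \frac CT\Big(K\sqrt{K/\log K}+K^{2/3}\kappa'q^2\Big)+o(1/T).$$

The second term in parentheses is at most $CK^{1.35}$. This proves the proposition for $K\ge K_0$.

For $K<K_0$, make every node other than the root a sink, with $\kappa'=160K$ and $T'=T$. Regularity follows from Khintchine's inequality, and the same analysis gives $L(U)\le C/U^2$ for large $U$. ∎

## Appendix B: Proof of Proposition 2

Use the frames and resets of Appendix A, and again start with an ideal process. Given the past, the symbols at time $t$ are independent with means

$$\mu_{ij,t}=\frac{f_j(t)-f_i(t)}{2K},$$

where $f_i$ is defined as follows. Put

$$S_i(t)=\sum_{t'\le t}\sum_j\big[(X_{ji,t'}-\mu_{ji,t'})-(X_{ij,t'}-\mu_{ij,t'})\big].$$

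Apply the splitting rule to $S_i$, with no barred blocks. Let $y_{i,l}(t)$ be the sum assigned to the level-$l$ block preceding the one that contains $t$, or zero if there is none. Set $f_i(t)=-\sum_ly_{i,l}(t)/T_l$.

By (1) and induction, all the means can be computed from the history of the batteries. They are valid means for large $T$, since $|f_i|\le\sum_l2w_l/T_l\to0$.

By Burkholder's inequality, $S_i$ is 80-regular with $\kappa=CK$. Lemma 5 gives

$$\|f_i(t)\|_2\le C\sum_l2^{-40l}w_l/T_l\le C\sqrt{K/T},\qquad\text{so}\qquad E\mu_{ij,t}^2\le \frac{C}{KT}.$$

In the absence of failures, $z_i(t)=S_i(t)+\sum_{t'\le t}f_i(t')$ satisfies $|z_i|\le\sum_l4w_l\le8\sqrt{\kappa T}$. Since $\sum_iS_i=0$, equation (1) gives

$$2(U_{i,t+1}-U_{i,1})=z_i(t)-\frac1K\sum_kz_k(t).$$

So $\lceil8\sqrt{\kappa T}\rceil+K$ units per node suffice, and we may take $T$ of order $U^2/K^3$. In the real system, all nodes fall silent after a failure.

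As in [1], each link multiplexes codebooks. In each frame, a codeword is a table with one independent entry, of the required mean, for each time and battery history. The recipient knows which entries are sent. By the chain rule and $H(\frac{1+\mu}2)\ge1-\mu^2$, its mutual information with the table is at least

$$N-\sum_tE\mu_{ij,t}^2-N\Pr[\text{failure}].$$

Summing over the links gives $L_{\rm GEI}(U)\le CK/T+o(1/T)$. ∎

## Appendix C: Proof of Proposition 3

We use three standard facts.

- Two laws on $\{\pm1\}$ with means $\mu,\nu$ have relative entropy at least $(\mu-\nu)^2/2$.
- For any two laws, $\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)$.
- The error probability of a maximum a posteriori guess is at most the corresponding conditional entropy.

### 1) Consequences of decodability

Consider codes with vanishing error. Put $\Lambda=n(\sum_id_i-\sum R_{ij})+o(n)$, where the last term absorbs all uses of Fano's inequality.

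Index the symbols by $\sigma=(i,j,t)$, in order of $t$, with ties broken in a fixed way. Define

$$\mu_\sigma=E[X_\sigma|X_{<\sigma}],\qquad \delta_\sigma=1-H(X_\sigma|X_{<\sigma})\ge\tfrac12E\mu_\sigma^2.$$

A symbol is *at* $j$ if Node $j$ sends or receives it. Let $Z_j$ collect the symbols at $j$.

For a transcript prefix $x$, let $\mathcal M_i(x)$ be the set of values of $M_i$ for which Node $i$, fed its incoming symbols in $x$, produces its outgoing symbols in $x$. By induction, the prefix is $x$ exactly when $M_i\in\mathcal M_i(x)$ for every $i$. This is the *rectangle property*, and it has two consequences.

- The $M_i$ are independent given any prefix.
- The law of $X_\sigma$ given $X_{<\sigma}$ depends only on the earlier symbols at its sender. It is unchanged by also conditioning on the messages of other nodes.

Let $X$ be the whole transcript. Then $H(M_{ij}|X)=H(M_{ij}|X,M_j)=o(n)$, so $H(X)\ge n\sum R_{ij}-o(n)$. That is,

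$$\sum_\sigma\delta_\sigma\le\Lambda. \tag{5}$$

The $M_i$ remain independent given $X$ under global energy information, because the batteries are functions of the transcript. So (5) holds there too, and $H(X)\le\log N_n$ gives $L_{\rm out}\le L_{\rm GEI}$.

By the chain rule,

$$\sum_{\sigma\text{ not at }j}I(X_\sigma;Z_j|X_{<\sigma})=H(Z_j)-\sum_{\sigma\text{ at }j}H(X_\sigma|X_{<\sigma})\le\sum_{\sigma\text{ at }j}\delta_\sigma. \tag{6}$$

Let $M^j$ be the messages addressed to $j$, and put $\ell_j=H(Z_j|M_j,M^j)$. We have $H(Z_j|M_j)\le nd_j$, and Node $j$ decodes $M^j$. Hence $\sum_j\ell_j\le\Lambda$.

Now color the nodes independently, with classes $\mathcal A,\mathcal R,\mathcal W$ of probabilities $\frac12,\frac14,\frac14$. Let $\Theta=(M_k)_{k\notin\mathcal A}$. For $j\in\mathcal R$, let $Y_j$ be the symbols that $j$ receives from $\mathcal W$.

**Lemma 6.** *For every coloring, $\sum_{j\in\mathcal R}H(Y_j|\Theta)\le\Lambda$. On average over the coloring,*

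$$\sum_{\substack{i\in\mathcal A,\ j\in\mathcal R\\ \text{adjacent}}}\ \sum_tH(X_{ij,t}|\Theta,M_i,X_{ij}^{t-1},Y_j^t)\le2\Lambda.$$

*Proof.* For $k\notin\mathcal A$, let $\xi_k$ be the messages from $\mathcal A$ to $k$. These variables are independent of each other and of $\Theta$, and $H(Z_k|\Theta,\xi_k)\le\ell_k$. The collection $Y_{\mathcal R}$ is a function of $(Z_k)_{k\in\mathcal W}$. Therefore

$$\sum_{j\in\mathcal R}I(Y_j;\xi_j|\Theta)\le I(Y_{\mathcal R};\xi_{\mathcal R}|\Theta)\le I(Y_{\mathcal R};\xi_{\mathcal R}|\Theta,\xi_{\mathcal W})\le\sum_{k\in\mathcal W}\ell_k.$$

Adding $H(Y_j|\Theta,\xi_j)\le\ell_j$ over $j\in\mathcal R$ proves the first claim.

For the second claim, move $i$ from $\mathcal A$ to $\mathcal W$ in the term indexed by $(i,j,t)$. This halves the probability of the coloring. In the new coloring, the term is the entropy of one component of $Y_{j,t}$ given the other components, $Y_j^{t-1}$ and $\Theta$. Summed over $i\in\mathcal W$ and $t$, these entropies are at most $H(Y_j|\Theta)$. ∎

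### 2) The drift forced by the battery

Fix a node $i$, and write $d=d_i$ and $b=b_i=\frac1n\sum_tEU_{i,t}$. Note that $\sum_ib_i=U$. Put

$$T=\lceil10^4(b^2+d)/d\rceil,\qquad a=\sqrt{dT}\ge100b.$$

Since $b\le U$, the value $T$ is bounded independently of $n$.

Some residue class of times modulo $T$ has $\sum EU_{i,t}\le nb/T$. Cutting at these times gives at least $n/T-2$ blocks of length $T$. If $\Delta$ is the change of battery $i$ over a block, then

$$\sum_{\rm blocks}6aE|\Delta|\le 12abn/T\le0.12\,a^2n/T. \tag{7}$$

Fix a block. Let $\delta_j$ be the sum of $\delta_\sigma$ in the block over the two links between $i$ and $j$, and let $\delta=\sum_j\delta_j$. Let $A_{ij}$ be the sum of $\mu_\sigma$ in the block over link $ij$, and put $D_j=A_{ij}-A_{ji}$. By Cauchy–Schwarz, $\sum_jED_j^2\le4T\delta$.

Let $\mathcal D$ be a set of symbols received by $i$ in the block. Define

$$s=\sum_{\sigma\in\mathcal D}\chi_\sigma(X_\sigma-\mu_\sigma),$$

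where $\chi_\sigma=1$ until the running sum has reached $a$ in absolute value, and $\chi_\sigma=0$ afterwards. Then $|s|\le3a$ and

$$Es^2=E\sum_{\mathcal D}\chi_\sigma(1-\mu_\sigma^2)\le|\mathcal D|\le a^2.$$

Write $\eta=\Pr[|s|\ge a]$. We have both $Es^2\ge\eta|\mathcal D|$ and $Es^2\ge(1-\eta)|\mathcal D|-2\delta$. By (1) and the orthogonality of martingale differences, $2E[s\Delta]=Es^2-\sum_jE[sD_j]$. Hence

$$\tfrac12|\mathcal D|\le\delta+6aE|\Delta|+\sum_jE[sD_j]. \tag{8}$$

### 3) Proof of (2)

Inequalities (7) and (8) hold for any law on admissible transcripts. Take the uniform law on those starting from the initial allocation that admits the most. Then $\sum_\sigma\delta_\sigma=nL_{\rm out}+o(n)$.

Let $\mathcal D$ contain all symbols received by $i$ in the block. Then (8) gives

$$a^2/2\le\delta+6aE|\Delta|+2a^2\sqrt\delta\le6aE|\Delta|+a^2/4+5a^2\delta.$$

By (7), $\sum_{\rm blocks}\delta\ge cnd/(b+\sqrt d)^2-O(1)$. Sum over $i$, noting that each symbol is at two nodes, and apply Hölder's inequality in the form

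$$\sum_i\frac{\varphi_i}{x_i^2}\ge\frac{(\sum_i\varphi_i^{1/3})^3}{(\sum_ix_i)^2}. \tag{9}$$

Letting $n\to\infty$ proves (2).

### 4) The correction available on one edge

Return to the code, and take a coloring with $i\in\mathcal A$. Let $\mathcal D$ be the symbols that $i$ receives from $\mathcal A$ in the block. For a neighbor $j\in\mathcal R$, define the following sums within the block:

$$\alpha_j=\sum_{\sigma\in\mathcal D}I(X_\sigma;Z_j|X_{<\sigma}),\qquad \beta_j=\sum_{\sigma\text{ at }i}I(X_\sigma;Y_j|X_{<\sigma},\Theta),$$

$$\gamma_j=\sum_tH(X_{ij,t}|\Theta,M_i,X_{ij}^{t-1},Y_j^t).$$

**Lemma 7.** *For every $\rho\ge\sqrt T$,*

$$|E[sD_j]|\le Ca\rho\,\big(\delta_j+\alpha_j+\beta_j+\gamma_j+e^{-\rho^2/2T}\big).$$

*Proof.* We bound $E[sA_{ji}]$ and $E[sA_{ij}]$ separately.

*The link from $j$ to $i$.* By the rectangle property, $A_{ji}$ is a function of $Z_j$. Put $\nu_\sigma=E[X_\sigma|X_{<\sigma},Z_j]$. Then

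$$|E[sA_{ji}]|=\Big|E\Big[A_{ji}\sum_{\mathcal D}\chi_\sigma(\nu_\sigma-\mu_\sigma)\Big]\Big|\le\sqrt{2T\delta_j}\,\sqrt{2a^2\alpha_j}\le a\rho(\delta_j+\alpha_j).$$

*The link from $i$ to $j$: a change of measure.* Let $\Pi$ be the transcript before the block and $\widetilde X$ the transcript within it. Let $\Gamma$ consist of $\Pi$, $\Theta$ and the part of $Y_j$ in the block. By the rectangle property, the true law of $(\Gamma,\widetilde X,M_i)$ is

$$P=P(\Gamma)\prod_{\sigma\text{ in the block}}P(X_\sigma|\Gamma,X_{<\sigma})\cdot P(M_i|\Pi,\widetilde X).$$

Let $\mathcal S$ consist of $\mathcal D$ and all symbols sent by $i$ in the block. Define $Q$ by replacing each factor with $\sigma\in\mathcal S$ by $P(X_\sigma|X_{<\sigma})$. This equals $P(X_\sigma|\Theta,X_{<\sigma})$, because the sender lies in $\mathcal A$. Where a remaining factor conditions on a null event, use $P(X_\sigma|\Theta,X_{<\sigma})$ instead.

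Every pair $(\Theta,X_{<\sigma})$ generated under $Q$ then has positive probability under $P$, so $Q$ is well defined. By the chain rule,

$$D(P\|Q)\le\beta_j. \tag{10}$$

The law $Q$ has two properties.

(a) For $\sigma\in\mathcal S$, we have $E_Q[X_\sigma|\Gamma,X_{<\sigma}]=\mu_\sigma$. This is immediate from the definition.

(b) For every function $g$ of $(\Gamma,M_i)$, we have $E_Q[sg]=0$.

To see (b), note that the factor of each symbol sent by $i$ is $|\mathcal M_i(X_{\le\sigma})|/|\mathcal M_i(X_{<\sigma})|$, and that other symbols leave $\mathcal M_i$ unchanged. The product of these factors with $P(M_i|\Pi,\widetilde X)$ telescopes to

$$P(M_i|\Pi)\,\mathbf 1\{M_i\in\mathcal M_i(\Pi,\widetilde X)\}.$$

So $Q$ can be sampled by drawing $\Gamma$ and $M_i$ first, letting Node $i$ run its encoder, and drawing the other symbols in turn from their factors. In this description the symbols in $\mathcal D$ have conditional mean $\mu_\sigma$ even given $(\Gamma,M_i)$, which gives (b).

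*Truncation.* Along link $ij$ in the block, consider the running sums of $X_\sigma-\mu_\sigma$ and of $\mu_\sigma$. Stop both as soon as either exceeds $\rho$ in absolute value, and call their final values $G^*$ and $A^*$. Then $|G^*|\le3\rho$ and $|A^*|\le2\rho$.

Guess the symbols on link $ij$ in the block from $(\Gamma,M_i)$, using the maximum a posteriori rule under $P$. Let $g$ be the sum of the guessed symbols, clipped to $[-2\rho,2\rho]$. Let $\mathcal B$ be the event that the guess is wrong or the sums are stopped. Outside $\mathcal B$ we have $G^*+A^*=g$.

Under $P$, the guess is wrong with probability at most $\gamma_j$. Also $E(\sum|\mu_\sigma|)^2\le2T\delta_j$ on this link. Markov's inequality and the maximal Azuma–Hoeffding inequality give

$$P(\mathcal B)\le\gamma_j+2\delta_j+2e^{-\rho^2/2T}.$$

By (10) and the pointwise bound $Q\le2P+2(\sqrt P-\sqrt Q)^2$, we get $Q(\mathcal B)\le2P(\mathcal B)+2\beta_j$.

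*Conclusion.* The martingales $s$ and $G^*$ use disjoint subsets of $\mathcal S$, so $E_Q[sG^*]=0$ by (a). Together with (b), this gives

$$|E_Q[sA^*]|=|E_Q[s(G^*+A^*-g)]|\le21a\rho\,Q(\mathcal B).$$

Next write $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$. Cauchy–Schwarz and (10) give

$$|E_P[sA^*]-E_Q[sA^*]|\le2\sqrt{18a^2T\delta_j\beta_j}+6a\rho\beta_j\le Ca\rho(\delta_j+\beta_j).$$

Finally, $A_{ij}=A^*$ outside $\mathcal B$, so

$$|E_P[s(A_{ij}-A^*)]|\le3a\sqrt{2T\delta_jP(\mathcal B)}\le Ca\rho\,(\delta_j+P(\mathcal B)).$$

Adding the last three bounds proves the lemma. ∎

### 5) Proof of (3)

Let $\overline E$ denote the average over colorings given $i\in\mathcal A$. Sums over $j$ run over the neighbors of $i$. Define the charge of the block as

$$r=\delta+\overline E\sum_{j\in\mathcal R}(\alpha_j+\beta_j+\gamma_j).$$

Each symbol is at two nodes, and conditioning on $i\in\mathcal A$ costs a factor of two. So (5), (6), Lemma 6 and the chain rule give

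$$\sum_i\sum_{\rm blocks}r\le14\Lambda. \tag{11}$$

Put $\epsilon_j=1$ for $j\in\mathcal A$ and $\epsilon_j=-1$ otherwise. Then

$$\sum_jD_j=2\sum_{j\notin\mathcal A}D_j+\sum_j\epsilon_jD_j.$$

The $\epsilon_j$ are independent uniform signs, and the $D_j$ do not depend on the coloring. Hence the last sum has mean square at most $4T\delta$. Moreover, $s$ depends on the coloring only through $\mathcal A$, and given $\mathcal A$ each remaining node lies in $\mathcal R$ with probability $\frac12$. Therefore

$$\overline E\sum_jE[sD_j]\le4\,\overline E\sum_{j\in\mathcal R}E[sD_j]+2a\sqrt{T\delta}.$$

Average (8) over the coloring, using $\overline E|\mathcal D|=a^2/2$, and apply Lemma 7:

$$a^2/4\le\delta+6aE|\Delta|+2a\sqrt{T\delta}+Ca\rho\,\big(r+de^{-\rho^2/2T}\big).$$

Choose $\rho=\sqrt{C_0T\ln2d}$. For a large absolute constant $C_0$, the exponential term contributes at most $a^2/32$, for every $d\ge1$. Also $2a\sqrt{T\delta}\le a^2/32+32a^2\delta/d$ and $\delta\le a^2\delta/d$. Thus

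$$\tfrac3{16}a^2\le6aE|\Delta|+Ca^2r\sqrt{\frac{\log2d}{d}}.$$

Summing over the blocks and using (7), we obtain

$$\sum_{\rm blocks}r\ge cn\,\frac{d_i^{3/2}}{\sqrt{\log2d_i}\,\big(b_i+\sqrt{d_i}\big)^2}-O(1).$$

Sum over $i$, apply (9) and (11), and let $n\to\infty$. This proves (3). ∎
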